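# An $n^{1/2}\kappa^{3/8}$ law for the number of preconditioned iterations in deterministic interior point methods for linear programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** To halve the duality gap of a linear program in $n$ variables, a short-step interior point method solves about $n^{1/2}$ linear systems. Conjugate gradients takes about $\kappa^{1/2}$ iterations for each, where $\kappa$ bounds the condition number of the preconditioned normal equations. We show that these two counts need not be multiplied. We start on the central path and count only products with the constraint matrix, its transpose and the preconditioner; all other computation is exact and free. For $\kappa\le n^{4/3}$ we give a deterministic interior point method that finds a dual feasible point, with objective error at most $\epsilon\le1/2$ times the initial gap, using $O(n^{1/2}\kappa^{3/8}\log^3(2\kappa)\log(1/\epsilon))$ products. The exponent $3/8$ is optimal: once $\kappa$ exceeds an absolute constant, every deterministic algorithm needs $\Omega(\min\{n^{1/2}\kappa^{3/8}/\sqrt{\log n},\ n/\log n\})$ products in the worst case, even for $\epsilon=1/2$.

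## 1. Introduction

When a linear program is too large for its Newton systems to be factorized, an interior point method becomes a nested iteration, with a preconditioned Krylov subspace method inside each Newton step. Rees [19] asked how accurate the inner solve has to be, and proposed that its error, measured in the energy norm, should be proportional to the square root of the duality measure $\mu$.

To see what such a rule costs, suppose that every preconditioned normal matrix has condition number at most $\kappa$. In a short-step method the Newton direction itself has energy norm $O(\mu^{1/2})$, so conjugate gradients meets the rule in $O(\kappa^{1/2})$ iterations. Halving $\mu$ takes $O(n^{1/2})$ Newton steps [20], and hence $O(n^{1/2}\kappa^{1/2})$ inner iterations. If $\kappa=n$, for example, this total is no better than the cost of recovering the whole constraint matrix one row at a time.

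The purpose of choosing a tolerance is to keep this total small. Warm starts, deflation and the recycling of Krylov spaces have the same purpose. The underlying question is therefore: given a preconditioner of a certain quality, how many inner iterations does a linear program need altogether?

We answer this question, up to logarithmic factors, for deterministic algorithms that start on the central path and for $\kappa$ above an absolute constant. We count as one *operation* a product with the constraint matrix, its transpose or a preconditioner. Our contributions are as follows.

- In Section 2 we give a weaker accuracy requirement. If the step is an average of Galerkin approximations to the barrier problem, then it suffices that each scaled component of the error is small. The energy norm of the error may be much larger than $\mu^{1/2}$.
- In Section 3 we give an inner iteration that meets this requirement. Theorem 3.5 shows that, for $\kappa\le n^{4/3}$, a dual solution of relative accuracy $\epsilon$ costs $O(n^{1/2}\kappa^{3/8}\log^3(2\kappa)\log(1/\epsilon))$ operations. Only $O(n^{1/2}\kappa^{-3/8}\log(1/\epsilon))$ different preconditioners are used.
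- In Section 4 we prove a matching lower bound, up to logarithmic factors, for $\kappa\ge10^7$ (Theorem 4.5). It holds for every deterministic algorithm, whatever barrier, tolerances or recycling strategy it uses.

These are worst-case results on operations in exact arithmetic, not on running time. In particular, our method minimizes the barrier function exactly over stored subspaces of dimension $O(\kappa^{3/4}\log^2(2\kappa))$, which requires no operations. We have not optimized the constants.

## 2. A weaker accuracy requirement for the interior point algorithm

We first fix the model of computation. We then state the outer iteration and give conditions on the inner iteration under which it converges.

### 2.1. Background

Let $B\in\mathbb R^{m\times n}$, $m<n$, have full rank, and consider the primal-dual pair

$$\min\{f^Tx: Bx=g,\ x\ge0\},\qquad \max\{g^Ty: B^Ty+s=f,\ s\ge0\}.\tag{2.1}$$

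A feasible triple $(x,y,s)$ is on the central path, with parameter $\mu$, if $x_is_i=\mu$ for all $i$. Its duality gap is then $n\mu$. We write $X=\operatorname{diag}(x)$, $S=\operatorname{diag}(s)$, $\mathbf 1$ for the vector of ones and $e_j$ for a coordinate vector. Unmarked norms are Euclidean or spectral, and $\langle v,w\rangle_H=v^THw$. Quotients and logarithms of vectors are taken componentwise.

**Definition 2.1.** *A $\kappa$-preconditioner for $B$ assigns to each positive diagonal matrix $D$ a symmetric positive definite matrix $P(D)$, such that the extreme eigenvalues of $P(D)BDB^T$ have ratio at most $\kappa$. An operation is the evaluation of $Bq$, $B^Ty$ or $P(D)y$ for one choice of $q$, $y$ and $D$.*

An algorithm receives $m,n,f,g,\kappa$ and a point $(x_0,y_0,s_0)$ on the central path, with parameter $\mu_0$. It has access to $B$ and $P$ only through operations, and everything else it does is exact and free. Its task is to find an *$\epsilon$-solution*: a dual feasible $y$ whose objective is within $\epsilon n\mu_0$ of the optimum.

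One iteration of preconditioned conjugate gradients (PCG) on the normal equations costs $O(1)$ operations. So does one iteration of MINRES on the augmented system with a block-diagonal Schur complement preconditioner. Since $m$ operations reveal $B$, no problem needs more than $m$.

For $t>0$ let $\omega(t)=t-1-\log t=\int_1^t(u-1)u^{-1}du$, and put $\Psi(v)=\sum_i\omega(v_i)$. The integral shows that

$$\frac{(t-1)^2}{2\max\{1,t\}}\le\omega(t)\le\frac{(t-1)^2}{2\min\{1,t\}}.\tag{2.2}$$

We use a neighbourhood of the central path that widens as the preconditioner deteriorates. Let

$$E=\min\{n,\kappa^{3/4}\}.$$

We write $y\in\mathcal N(\mu)$ if $s=f-B^Ty>0$ and there is an $x$ with $Bx=g$ such that $v=Sx/\mu$ satisfies

$$v\ge\tfrac14\mathbf 1,\qquad\Psi(v)\le E.\tag{2.3}$$

**Lemma 2.2.** *If $v>0$ and $\Psi(v)\le E$, then $\mathbf 1^Tv\le n+3\sqrt{nE}$. Hence every $y\in\mathcal N(\mu)$ has objective within $4n\mu$ of the optimum.*

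*Proof.* Write $\mathbf 1^Tv=n(1+t)$ and $a=E/n\le1$. If $t>0$, Jensen's inequality and (2.2) give $t^2\le2a(1+t)$, so $t\le a+\sqrt{a^2+2a}\le3\sqrt a$. The duality gap in (2.3) is $\mu\mathbf 1^Tv\le4n\mu$. ∎

### 2.2. An interior point algorithm with averaged steps

Fix $y\in\mathcal N(\mu)$, with $v$ as in (2.3), and put

$$A=S^{-1}B^T,\qquad M=A^TA=BS^{-2}B^T,\qquad b=g/\mu.$$

Then $A^Tv=b$. We denote the rows of $A$ by $a_i^T$. The slack at $y+h$ is $Sz(h)$, where $z(h)=\mathbf 1-Ah$. On the set where $z(h)>0$, the barrier function and its gradient are

$$\phi(h)=-b^Th-\mathbf 1^T\log z(h),\qquad r(h)=A^Tz(h)^{-1}-b.$$

Direct substitution gives

$$\phi(h)=\sum_i\omega\big(v_iz(h)_i\big)-\Psi(v)\ge-E,\qquad\phi(0)=0,\tag{2.4}$$

$$\phi(h')-\phi(h)=r(h)^T(h'-h)+\Psi\big(z(h')/z(h)\big).\tag{2.5}$$

In particular, $\phi$ has a unique minimizer on every subspace.

> **Algorithm 1** (outer iteration)
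>
> Set $y=y_0$, $\mu=\mu_0$ and $\theta=\frac1{16}\sqrt{E/n}$. While $\mu>\epsilon\mu_0/4$:
> 1. Obtain $h_1,\dots,h_k$ from the inner iteration, and let $\bar h$ be their mean.
> 2. Replace $y$ by $y+\bar h/2$ and $\mu$ by $\mu/(1+\theta)$.

We ask two things of the inner iteration.

**Assumption 1.** *For each $j$, $z(h_j)>0$ and $r(h_j)^Th_j=0$.*

**Assumption 2.** *If $\bar r$ is the mean of the $r(h_j)$, then $\xi=AM^{-1}\bar r$ satisfies $\|\xi\|_\infty\le1/8$ and $\|\xi\|\le\sqrt E/32$.*

**Lemma 2.3.** *Under Assumptions 1 and 2, $y+\bar h/2\in\mathcal N(\mu/(1+\theta))$.*

*Proof.* Let $\bar z$ be the mean of the $z(h_j)$, let $\tilde z$ be the mean of the $z(h_j)^{-1}$, and let $v'=v-\xi\ge\frac18\mathbf 1$. The new slack is $s^+=S(\mathbf 1+\bar z)/2>0$. Since $A^T\tilde z=b+\bar r$ and $A^T\xi=\bar r$, we have $A^T(v'+\tilde z)=2b$. Therefore

$$x^+=\tfrac12\mu S^{-1}(v'+\tilde z)=\tfrac12x+\tfrac12\mu S^{-1}(\tilde z-\xi)\tag{2.6}$$

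is positive and satisfies $Bx^+=g$.

Put $v_i^+=x_i^+s_i^+/\mu$. As $\tilde z_i\bar z_i\ge1$, the Cauchy–Schwarz inequality gives

$$v_i^+=\tfrac14(v_i'+\tilde z_i)(1+\bar z_i)\ge\tfrac14\Big(\sqrt{v_i'}+1\Big)^2\ge\max\Big\{\tfrac14,\sqrt{v_i'}\Big\}.$$

Assumption 1 says that $\mathbf 1^Tz(h_j)^{-1}-n=b^Th_j$, and so $\mathbf 1^T\tilde z-b^T\bar h=n$. Hence

$$\mathbf 1^Tv^+=\tfrac14(v'+\tilde z)^T(2\cdot\mathbf 1-A\bar h)=\tfrac12\mathbf 1^T(v'+\tilde z)-\tfrac12b^T\bar h=\tfrac12(\mathbf 1^Tv'+n).$$

The last two displays imply $\Psi(v^+)\le\frac12\Psi(v')$.

By (2.2), the derivative of $\sqrt{2\omega}$ at $t\ne1$ has modulus at most $\sqrt{\max\{1,t\}}/t$. This is at most $8$ for $t\ge1/8$. Thus

$$\sqrt{2\Psi(v')}\le\sqrt{2\Psi(v)}+8\|\xi\|\le(\sqrt2+\tfrac14)\sqrt E\le\sqrt{3E},$$

and $\Psi(v^+)\le3E/4$.

Reducing $\mu$ multiplies $v^+$ by $1+\theta$, which preserves the lower bound $1/4$. Finally, by Lemma 2.2 and (2.2),

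$$\Psi((1+\theta)v^+)=\Psi(v^+)+\theta(\mathbf 1^Tv^+-n)+n\omega(1+\theta)\le\big(\tfrac34+\tfrac3{16}+\tfrac1{512}\big)E\le E.\qquad∎$$

**Theorem 2.4.** *Let $0<\epsilon\le1/2$. If Assumptions 1 and 2 hold at every step, then Algorithm 1, started on the central path, finds an $\epsilon$-solution in $O(\sqrt{n/E}\,\log(1/\epsilon))$ steps.*

*Proof.* We have $y_0\in\mathcal N(\mu_0)$, with $v=\mathbf 1$. Apply Lemma 2.3 at each step and Lemma 2.2 at the end. ∎

Algorithm 1 does not need the primal iterates. If they are wanted, they can be formed from (2.6), with one more PCG solve for $\xi$ to any desired accuracy. The error of that solve does not affect $y$, and it is halved at each later step.

### 2.3. Why use the maximum norm?

On the central path $BXS^{-1}B^T=\mu M$. A residual $\bar r$ corresponds to an error $M^{-1}\bar r$ in $y$, whose energy norm is $\mu^{1/2}\|\xi\|$. A tolerance $\delta\mu^{1/2}$, as in [19], thus corresponds to $\|\xi\|\le\delta$. Assumption 2 imposes a constant bound only on the individual components of $\xi$.

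The iteration below guarantees $\|\xi\|\le E^{1/6}/32$, from an estimate that decays like $1/k$. Making that estimate a constant would cost a further factor $E^{1/6}$. For $\kappa\le n^{4/3}$ this is precisely the factor $\kappa^{1/8}$ that we save.

## 3. The inner iteration

PCG minimizes a quadratic over a subspace that grows by one preconditioned residual at a time. We do the same with $\phi$, and add two further kinds of vector to the subspace. If the $i$th slack becomes small we add $Pa_i$, after which the preconditioned residuals leave that slack unchanged. If the $i$th component of the accumulated error becomes large we add an approximation to $M^{-1}a_i$, after which that component almost stops changing. The first kind is cheap, and the second turns out to be rare.

### 3.1. The method

Let $P=P(S^{-2})$, and put

$$q=\lceil\kappa^{1/2}\rceil,\qquad R=\lceil128E^{1/3}\rceil,\qquad k=qR,\qquad\eta=\tfrac12E^{-1/6}.$$

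Note that $k\ge128E$, because $\kappa^{1/2}\ge E^{2/3}$. Let $\operatorname{cg}(r)$ be the result of $\lceil\frac12\kappa^{1/2}\log(2/\eta)\rceil$ steps of PCG on the system $Mh=r$, started from zero. The usual Chebyshev bound gives

$$\|\operatorname{cg}(r)-M^{-1}r\|_M\le\eta\|r\|_{M^{-1}}.\tag{3.1}$$

> **Algorithm 2** (inner iteration)
>
> Start with the subspace $Z=\{0\}$, with $j=0$, and with no index *stiff* or *deflated*. Repeat the following pass while $j<k$.
> 1. Let $h$ minimize $\phi$ over $Z$.
> 2. If $z(h)_i<1/2$ for some $i$ that is not stiff, declare one such $i$ stiff, add $Pa_i$ to $Z$, and end the pass.
> 3. Add $Pr(h)$ to $Z$. If now $\min_Z\phi<\phi(h)-E/k$, end the pass.
> 4. Increase $j$ by one, and record $h_j=h$ and $r_j=r(h)$.
> 5. If $q$ divides $j$, compute $\tilde\xi_j=A\operatorname{cg}(r_1+\dots+r_j)$. For each $i$ that is not deflated and has $|(\tilde\xi_j)_i|>k/16$, declare $i$ deflated and add $\operatorname{cg}(a_i)$ to $Z$.

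Whenever a vector is added to $Z$ we store its product with $A$, so the minimizations require no operations. In step 1 we have $r(h)\perp Z$, which gives Assumption 1. Multiplying $P$ by a positive scalar does not change the algorithm, so in the analysis we may assume that

$$\kappa^{-1}M^{-1}\preceq P\preceq M^{-1}.\tag{3.2}$$

### 3.2. The proof of convergence

We count both kinds of exceptional index with the dyadic argument of the Rademacher–Menshov inequality.

**Lemma 3.1.** *Let $u_0=0,u_1,\dots,u_N\in\mathbb R^n$ and $F_0,\dots,F_N\in\mathbb R$, where $N\ge1$, satisfy*

$$\sum_i\min\{(u_{t'}-u_t)_i^2,1\}\le F_{t'}-F_t\qquad(t<t').$$

*Then at most $(1+\log_2N)^2(F_N-F_0)$ indices $i$ have $\max_t|(u_t)_i|\ge1$.*

*Proof.* The dyadic intervals $[a2^j,(a+1)2^j]\subseteq[0,N]$, with integers $a,j\ge0$, have $L\le1+\log_2N$ different lengths. Intervals of equal length do not overlap. The squared increments of $u$, truncated at $1$ and summed over all these intervals and all $i$, therefore total at most $L(F_N-F_0)$.

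Each $[0,t]$ splits into at most $L$ dyadic intervals. If $|(u_t)_i|\ge1$, the squares of the corresponding increments sum to at least $1/L$, and this remains true after truncation. So each such index contributes at least $1/L$ to the total. ∎

**Lemma 3.2.** *Algorithm 2 ends after $O(k\log^2k)$ passes.*

*Proof.* Let $h^{(0)}=0,h^{(1)},\dots$ be the minimizers in step 1, and put $u_t=\log_2z(h^{(t)})$. The subspaces are nested, so (2.5) gives

$$\phi(h^{(t)})-\phi(h^{(t')})=\sum_i\omega\big(2^{(u_t-u_{t'})_i}\big)\qquad(t<t').$$

The function $\omega(e^s)/s^2=\int_0^1(1-a)e^{as}\,da$ is increasing, $\omega$ decreases on $(0,1]$, and $\omega(1/2)>1/6$. It follows that $\omega(2^u)\ge\frac16\min\{u^2,1\}$ for all real $u$.

By Lemma 3.1 with $F_t=-6\phi(h^{(t)})$, and by (2.4), at most $6E(1+\log_2N)^2$ of the first $N$ passes end in step 2. Again by (2.4), at most $k$ passes end in step 3. At most $k$ passes reach step 4. Hence

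$$N\le2k+6E(1+\log_2N)^2,$$

and the claim follows from $E\le k$. ∎

Next we consider the accumulated errors $\xi_j=AM^{-1}(r_1+\dots+r_j)$, with $\xi_0=0$.

**Lemma 3.3.** *For $0\le j<j'\le k$,*

$$\|\xi_{j'}-\xi_j\|^2=\|r_{j+1}+\dots+r_{j'}\|^2_{M^{-1}}\le16\kappa E\,(j'-j)/k.$$

*Proof.* Consider a pass that reaches step 4, and put $r=r(h)$, $d=Pr$ and $\rho=\|r\|_P$. We claim that $\rho^2\le16E/k$, and may assume that $\rho>0$.

By (3.2), $\|Ad\|\le\rho$. If $i$ is stiff then $(Ad)_i=r^TPa_i=0$, and otherwise $z(h)_i\ge1/2$. Take $\alpha=\min\{1/8,1/(4\rho)\}$. Every component of $\alpha Ad/z(h)$ has modulus at most $1/2$, so (2.5) and (2.2) give

$$\phi(h-\alpha d)-\phi(h)\le-\alpha\rho^2+4\alpha^2\rho^2\le-\min\{\rho^2/16,\rho/8\}.$$

As the pass did not end in step 3, this minimum is at most $E/k<1/4$. This forces $\rho<2$, and the claim follows.

The recorded residuals are mutually $P$-orthogonal, since $Pr_j$ belongs to $Z$ in all later passes. The lemma now follows from Pythagoras' theorem and $M^{-1}\preceq\kappa P$. ∎

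**Lemma 3.4.** *The output of Algorithm 2 satisfies Assumption 2. At most $E^{1/3}(1+\log_2R)^2$ indices are deflated.*

*Proof.* We have $\xi=\xi_k/k$, so Lemma 3.3 gives $\|\xi\|\le4\sqrt{\kappa E}/k\le E^{1/6}/32$.

For the maximum norm we use three estimates, in which $j$ is a positive multiple of $q$. First, by (3.1) and Lemma 3.3,

$$\|\tilde\xi_j-\xi_j\|\le4\eta\sqrt{\kappa E}\le k/64.$$

Second,

$$\|\xi_j-\xi_{j-q}\|\le4\sqrt{\kappa E/R}\le4k\sqrt{E/R^3}\le k/64.$$

Third, if $i$ is deflated at $j$, then all later residuals are orthogonal to $\operatorname{cg}(a_i)$. Also $\|a_i\|_{M^{-1}}\le1$, because $AM^{-1}A^T$ is an orthogonal projector. Hence

$$|(\xi_k-\xi_j)_i|=\big|(M^{-1}a_i-\operatorname{cg}(a_i))^T(r_{j+1}+\dots+r_k)\big|\le4\eta\sqrt{\kappa E}\le k/64.$$

An index that is never deflated has $|(\xi_k)_i|\le k/16+k/64=5k/64$. An index deflated at $j$ has $|(\xi_{j-q})_i|\le5k/64$, and therefore $|(\xi_k)_i|\le7k/64$. Thus $\|\xi\|_\infty\le1/8$.

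Finally, an index deflated at $j$ has $|(\xi_j)_i|\ge k/32$. Apply Lemma 3.1 to $u_t=32\xi_{tq}/k$, $0\le t\le R$. By Lemma 3.3 we may take $F_t$ linear in $t$, with $F_R-F_0=128^2\kappa E/k^2\le E^{1/3}$. ∎

We can now prove the first of our two main results.

**Theorem 3.5.** *Given a $\kappa$-preconditioner, a point on the central path and $0<\epsilon\le1/2$, Algorithms 1 and 2 find an $\epsilon$-solution of (2.1) using*

$$O\Big(\big(n^{1/2}\kappa^{3/8}+n^{1/3}\kappa^{1/2}\big)\log^3(2\kappa)\,\log(1/\epsilon)\Big)$$

*operations. The first term dominates when $\kappa\le n^{4/3}$. The subspaces $Z$ have dimension $O(\kappa^{3/4}\log^2(2\kappa))$, and $P(D)$ is needed for $O(\sqrt{n/E}\,\log(1/\epsilon))$ matrices $D$.*

*Proof.* Apart from the calls to $\operatorname{cg}$, a pass costs $O(1)$ operations. By Lemma 3.4 there are $O(E^{1/3}\log^2(2\kappa))$ such calls, each costing $O(\kappa^{1/2}\log(2\kappa))$ operations. With Lemma 3.2, one run of Algorithm 2 costs $O(E^{1/3}\kappa^{1/2}\log^3(2\kappa))$ operations. The same lemmas bound $\dim Z$, since $k=O(\kappa^{3/4})$. Theorem 2.4 bounds the number of runs, and

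$$\sqrt{n/E}\;E^{1/3}\kappa^{1/2}=\max\{n^{1/2}\kappa^{3/8},\,n^{1/3}\kappa^{1/2}\}.\qquad∎$$

## 4. The optimality of the exponent

We now answer the operations of an arbitrary deterministic algorithm adversarially, and choose $B$ and $P$ only afterwards. Symbols introduced in Sections 2.2 and 3 are reused here with new meanings.

Our problems have $f=\mathbf 1$ and $g=B\mathbf 1$, so $(\mathbf 1,0,\mathbf 1)$ is on the central path with $\mu_0=1$. With $W=\operatorname{range}(B^T)$, the optimal value is

$$\max\{\mathbf 1^Tv:v\in W,\ v\le\mathbf 1\}=\min\{\mathbf 1^Tx:x\ge0,\ \mathbf 1-x\perp W\}.\tag{4.1}$$

The adversary maintains subspaces $U$ and $V$, and commits itself only to $U\subseteq W\subseteq V^\perp$. It also maintains a vector $x$ with $\mathbf 1^Tx=n/4$ and $\mathbf 1-x\perp U$, which keeps open the possibility that (4.1) is small.

The exponent arises as follows. Play lasts for $R$ rounds of $\ell\approx\kappa^{1/2}$ moves, and each move shifts $x$ by about $K\approx n/(R\ell)$. The shifts within a round are nearly orthogonal, so together they have length about $\beta=K\ell^{1/2}$. A large optimal value remains possible as long as $\beta\gtrsim R$. This allows $R\ell\approx n^{1/2}\ell^{3/4}$ moves.

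### 4.1. The construction

Let $\Lambda=\log n$, and put

$$\ell=\Big\lfloor\min\Big\{\frac{\kappa^{1/2}}{2880},\frac n{30720\Lambda}\Big\}\Big\rfloor,\qquad R=\Big\lfloor\min\Big\{\frac1{608}\Big(\frac n{\Lambda\ell^{1/2}}\Big)^{1/2},\frac n{30720\Lambda\ell}\Big\}\Big\rfloor,$$

$$p=24\ell,\quad d=pR,\quad\chi=\frac{80d\Lambda}n,\quad K=\frac1{16\chi},\quad\beta=K\ell^{1/2},\quad\Theta=24\ell^{1/2}.$$

We assume that $\kappa\ge10^7$ and that $n$ exceeds a sufficiently large absolute constant. Then $\ell,R\ge1$, and

$$K\ge1,\quad\beta\ge12R,\quad25\Theta^4\le\kappa,\quad R\ell=\Omega\big(\min\{n^{1/2}\kappa^{3/8}\Lambda^{-1/2},\,n/\Lambda\}\big).\tag{4.2}$$

The first lemma finds $p$ coordinates that can be changed freely, subject to $d$ linear constraints, at the price of a small correction elsewhere. Let $I_J$ be the matrix with columns $e_j$, $j\in J$.

**Lemma 4.1.** *Let $F\subseteq\{1,\dots,n\}$ have at least $n/2$ elements, and let $\mathcal L\subseteq\mathbb R^n$ be a subspace of dimension at most $d$ that contains $\mathbf 1$. There are sets $J\subseteq J'\subseteq F$ with $|J|=p$ and $|J'|\le32p$, a matrix $Q=I_J-\Xi$ and a vector $b=b'-b''$ such that:*

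*(a) $b$ and the columns of $Q$ are orthogonal to $\mathcal L$, while $b''$ and the columns of $\Xi$ vanish outside $F$;*

*(b) $\|\Xi\|^2\le\chi$, and every row of $\Xi$ has norm at most $\chi/\sqrt{20\Lambda}$;*

*(c) $b'$ has entries in $[0,1]$, equals $1$ on $J$ and vanishes outside $J'$;*

*(d) $\|b''\|_\infty\le\chi$ and $\|b''\|^2\le32\chi p$.*

*Proof.* Work in $\mathbb R^F$, extending vectors by zero, and let $\mathcal L_F$ be the restriction of $\mathcal L$ to $F$. We use the reweighting lemma of Cohen et al. [5, Lemma 1]: for any $\tau>0$ there is a diagonal matrix $H$ with entries in $[0,1]$, at most $d/\tau$ of them different from $1$, such that the orthogonal projector $\Pi$ onto $H\mathcal L_F$ has all diagonal entries at most $\tau$. Take $\tau=4d/n$. Then $\chi=20\tau\Lambda$, and at least $n/4$ indices have $H_{jj}=1$.

Form $J'$ by including each index of $F$ independently with probability $8p/n\le2\tau$, and let $\zeta$ be its indicator vector. Consider four bad events.

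- $|J'|>32p$. By Markov's inequality this has probability at most $1/4$.
- Fewer than $p$ indices of $J'$ have $H_{jj}=1$. The expected number is at least $2p$, so by Chebyshev's inequality this has probability at most $2/p\le1/12$.
- $\|\Pi I_{J'}\|^2>\chi$. The matrix $\sum_j\zeta_j\Pi e_je_j^T\Pi$ is a sum of independent positive semidefinite terms of norm at most $\tau$, and its mean has norm at most $2\tau$. The matrix Chernoff inequality [23, Theorem 1.1] bounds the probability by $n(2e\tau/\chi)^{\chi/\tau}\le n^{-19}$.
- $\|\Pi H\zeta\|_\infty>\chi$. Since $\Pi H\mathbf 1=H\mathbf 1$, each component has mean in $[0,2\tau]$. It deviates from its mean by a sum of independent centred terms of modulus at most $\tau$ and total variance at most $2\tau^2$. By Bernstein's inequality, some component deviates by $18\tau\Lambda$ or more with probability at most $2n^{-19}$.

Fix an outcome in which none of these occurs, and let $J$ consist of $p$ indices of $J'$ with $H_{jj}=1$. Put

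$$\Xi=H\Pi I_J,\qquad b'=H^2\zeta,\qquad b''=H\Pi H\zeta.$$

Then $Q=H(I-\Pi)I_J$ and $b=H(I-\Pi)H\zeta$, which gives (a). Row $i$ of $\Xi$ has norm at most $\|\Pi e_i\|\,\|\Pi I_J\|\le\sqrt{\tau\chi}$, and $\|b''\|^2\le\|\Pi I_{J'}\|^2|J'|$. The remaining claims are immediate. ∎

Initially $U=V=\{0\}$, $x=\frac14\mathbf 1$ and $F=\{1,\dots,n\}$. The letter $c$ always denotes the current value of $\mathbf 1-x$. For each $D$ the adversary keeps a subspace $U_D\subseteq U$, initially zero, and a list $c_0=0,c_1,\dots,c_L$, initially with $L=0$. We suppress the dependence of this list, and of the quantities attached to it, on $D$. A round consists of an opening, $\ell$ moves and a closing.

**Opening.** Let $h$ equal $x-\frac14\mathbf 1$ on $F$ and zero elsewhere. Apply Lemma 4.1 to $\mathcal L=U+V+\operatorname{span}\{\mathbf 1,h\}$. Add $Kb$ to $x$, and set $C=\mathbb R^J$.

**Move$(D,q)$.** For $a\in\mathbb R^n$, define $\hat a\in V^\perp$ by $\langle\hat a,v\rangle_D=a^Tv$ for all $v\in V^\perp$. Put $\langle a,a'\rangle_*=\langle\hat a,\hat a'\rangle_D$.

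1. Restrict $C$ to the vectors $\sigma$ with $\langle Q\sigma,c\rangle_*=\langle Q\sigma,c_L\rangle_*=0$. Among the $\sigma\in C$ of norm $K/8$, choose one that maximizes $\|Q\sigma\|_*$. We call it the *shift*; its sign will be fixed in Lemma 4.4. Add $\delta=Q\sigma$ to $x$.
2. Using the new value of $c$, put
$$c_{L+1}=c,\qquad\nu_{L+1}=\Theta\|\delta\|_*,\qquad\gamma_L=\frac{\langle c_L,c\rangle_*}{\|c\|_*^2},\qquad w_L=\hat c_L-\gamma_L\hat c.$$
Add $w_L$ to $U_D$ and to $U$, and increase $L$ by one.
3. Let $z$ be the component of $\hat q$ that is $D$-orthogonal to $U_D+\operatorname{span}\{\hat c\}$. Add $z$ to $U_D$ and to $U$.
4. Let $\bar\sigma$ be the sum of the shifts made so far in this round. Restrict $C$ so that it is orthogonal to the latest shift, $QC$ is orthogonal to the two vectors just added to $U$, and all vectors of $C$ vanish at each index $j$ with $|\bar\sigma_j|\ge K/8$.

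The shifts of a round are mutually orthogonal, so $\|\bar\sigma\|^2\le\ell(K/8)^2$. An entry of $\bar\sigma$ stops changing once its modulus reaches $K/8$. Thus $\|\bar\sigma\|_\infty\le K/4$, and at most $\ell$ entries ever reach that level. Each move imposes at most five other constraints, so $C$ always has codimension at most $6\ell=p/4$.

Step 2 is well defined. Indeed, $Q$ is injective by Lemma 4.1(b) and its range lies in $V^\perp$, so $\|\delta\|_*>0$. The orthogonality in step 1 then gives $\|c\|_*\ge\|\delta\|_*>0$.

**Closing of round $r$.** The orthogonal projector onto $C$ has a diagonal entry of at least $3/4$, say at $j_r\in J$. Rescaling that column gives $\alpha\in C$ with $\alpha_{j_r}=1$ and $\|\alpha\|^2\le4/3$. Subtract $(K+\bar\sigma_{j_r})Q\alpha$ from $x$, and then add

$$u_r=c+\beta Q\alpha$$

to $V$. Remove from $F$ the set $J'$, all $i$ with $|x_i-\frac14|>\frac18$, and all $i$ with $\beta|(\Xi\alpha)_i|>1$.

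Every change to $x$ is orthogonal to $\mathbf 1$ and to the current $U$. Every vector added to $U$ is orthogonal to $V$ and to the current $c$, and $u_r\perp U$. At all times, therefore,

$$U\perp V,\qquad c\perp U,\qquad\mathbf 1^Tx=n/4.\tag{4.3}$$

Also $\dim U\le2R\ell$ and $\dim V\le R$, so $\dim\mathcal L\le d$. A round can thus be opened whenever $|F|\ge n/2$.

### 4.2. The answers come from a fixed preconditioner

The next two lemmas hold for any sequence of complete rounds and any signs of the shifts. Let $W_\infty$ be the final value of $V^\perp$.

**Lemma 4.2.** *For each $D$ there is a symmetric bilinear form $G_D$ on $W_\infty$ such that*

$$(5\Theta^2)^{-1}\|v\|_D^2\le G_D(v,v)\le5\Theta^2\|v\|_D^2,\tag{4.4}$$

*with the following properties.*

*(a) As soon as $v\in U_D$, the play so far determines a vector $q$ with $G_D(v,v')=q^Tv'$ for all $v'\in W_\infty$.*

*(b) After Move$(D,q)$ and Move$(D,0)$, the vector $v\in W_\infty$ with $G_D(v,v')=q^Tv'$ for all $v'\in W_\infty$ lies in $U_D$, and it is determined by the play so far.*

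*Proof.* Consider the final list $c_0,\dots,c_L$ for $D$, and note that $w_0=0$. For $1\le t<L$, step 2 and (4.3) give

$$c_t^Tv-\gamma_tc_{t+1}^Tv=\langle w_t,v\rangle_D\quad(v\in W_\infty),\qquad c_{t'}^Tw_t=0\quad(t'>t).\tag{4.5}$$

Hence the $w_t$ are mutually $D$-orthogonal.

A vector $z$ from step 3 of a move for $D$ is annihilated by the current and all later $c_t$, and is $D$-orthogonal to the earlier $w_t$. By (4.5) and backward induction, it is annihilated by every $c_t$. It is therefore $D$-orthogonal to every $w_t$.

Let $N_t$ be the norm of the functional $v\mapsto c_t^Tv$ on $(W_\infty,\|\cdot\|_D)$. We claim that

$$|\gamma_t|\nu_{t+1}\le\Theta\|w_t\|_D\quad(1\le t<L),\qquad N_t\le\nu_t\quad(1\le t\le L).\tag{4.6}$$

In the move that creates $w_t$, step 1 ensures that $\langle w_t,\hat\delta\rangle_D=\gamma_t\|\delta\|_*^2$. The first inequality follows by Cauchy–Schwarz.

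For the second, suppose that $c_t$ is created in round $r$. Then $u_r-c_t=Q\sigma^*$, where $\sigma^*$ is $(K+\bar\sigma_{j_r}+\beta)\alpha$ minus the sum of the later shifts of that round. This vector lies in the subspace over which the move creating $c_t$ maximized, and

$$\|\sigma^*\|\le\tfrac94\beta\sqrt{4/3}+\tfrac18\beta\le3\beta=\Theta K/8.$$

Hence $\|Q\sigma^*\|_*\le\Theta\|\delta\|_*=\nu_t$, in the seminorm of that move. As $u_r\perp W_\infty$, and $W_\infty$ is contained in the $V^\perp$ of that move, this proves (4.6).

Put $\rho_t=\min\{\nu_t,(1+\Theta)\|w_t\|_D\}$ for $t<L$, put $\rho_L=\nu_L$, and define

$$G_D(v,v)=\sum_{t=1}^L\frac{(c_t^Tv)^2}{\rho_t^2}+\|v\|_D^2-\sum_{t=1}^{L-1}\frac{\langle w_t,v\rangle_D^2}{\|w_t\|_D^2}.\tag{4.7}$$

Terms with $w_t=0$ are read as zero. For such $t$ we have $\gamma_t=0$ by (4.6), so $c_t$ vanishes on $W_\infty$.

*The upper bound in (4.4).* By (4.5) and (4.6),

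$$N_t^2=\|w_t\|_D^2+\gamma_t^2N_{t+1}^2,\qquad|\gamma_t|N_{t+1}\le\Theta\|w_t\|_D.$$

Thus $N_t\le\rho_t$, and $|\gamma_t|N_{t+1}\le\lambda N_t$ with $\lambda^2=\Theta^2/(1+\Theta^2)$. For $t<t'$, (4.5) shows that the inner product of the functionals $c_t$ and $c_{t'}$ is $\gamma_t\cdots\gamma_{t'-1}N_{t'}^2$. Its modulus is at most $\lambda^{t'-t}N_tN_{t'}$. The Gram matrix of the functionals $c_t/\rho_t$ therefore has norm at most $(1+\lambda)/(1-\lambda)\le4(1+\Theta^2)$. So

$$G_D(v,v)\le(4\Theta^2+5)\|v\|_D^2\le5\Theta^2\|v\|_D^2.$$

*The lower bound in (4.4).* Call the two sums in (4.7) $\Sigma_1$ and $\Sigma_2$. By (4.5) and (4.6),

$$\frac{|\langle w_t,v\rangle_D|}{\|w_t\|_D}\le(1+\Theta)\frac{|c_t^Tv|}{\rho_t}+\Theta\frac{|c_{t+1}^Tv|}{\rho_{t+1}}.$$

Hence $\Sigma_2\le(1+2\Theta)^2\Sigma_1\le5\Theta^2\Sigma_1$. Bessel's inequality gives $\Sigma_2\le\|v\|_D^2$, and so

$$G_D(v,v)\ge\frac{\Sigma_2}{5\Theta^2}+\|v\|_D^2-\Sigma_2\ge\frac{\|v\|_D^2}{5\Theta^2}.$$

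*Part (a).* Suppose that the list currently ends at $c_{L'}$. Write $v\in U_D$ as a combination of $w_1,\dots,w_{L'-1}$ plus a combination $z$ of vectors from step 3. The orthogonality relations above show that we may take

$$q=\sum_{1\le t<L'}\rho_t^{-2}(c_t^Tv)\,c_t+Dz,\tag{4.8}$$

and everything in this formula is already known.

*Part (b).* Suppose that the list ends at $c_{L'}$ after Move$(D,q)$. By step 3 and (4.5), the functional $q$ on $W_\infty$ is a combination of $c_1,\dots,c_{L'}$ and of the vectors $Dz$ obtained so far. The second move puts $w_{L'}$ in $U_D$.

The map $v\mapsto G_D(v,\cdot)$ is injective. By (4.8) it sends each $z$ to $Dz$, and it sends $\operatorname{span}\{w_1,\dots,w_{L'}\}$ into the span of those $c_t$, $t\le L'$, with $w_t\ne0$. Counting dimensions shows that it maps onto the latter span. Hence $v\in U_D$. We can find $v$ by testing its defining equation against $U_D$, where $G_D$ is known by (a). ∎

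**Lemma 4.3.** *Let $m=\lfloor n/2\rfloor$. Each operation can be answered after at most four moves, in such a way that the following holds at the end. For every $m$-dimensional $W$ with $U\subseteq W\subseteq W_\infty$, there are a matrix $B$ with $\operatorname{range}(B^T)=W$ and a $\kappa$-preconditioner for $B$ that reproduce all the answers. Moreover, $BB^T$ has condition number at most $\kappa$.*

*Proof.* The adversary maintains a linear isometry $\iota$ from a subspace of Euclidean $\mathbb R^m$ into $(U_I,G_I)$, where $I$ is the identity matrix. Since $\dim U_I<m$, the range of $\iota$ can always be extended to include any given vector of $U_I$.

At the end, let $B^T$ be any extension of $\iota$ to an isometry from $\mathbb R^m$ onto $(W,G_I)$, and define $P(D)$ by

$$y^TP(D)^{-1}y'=G_D(B^Ty,B^Ty').$$

By (4.4) and (4.2), this is a $\kappa$-preconditioner. The claim about $BB^T$ follows because $P(I)=I$. The answers are produced as follows.

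*The product $B^Ty$.* Make one move with $D=I$, choosing $q$ in step 3 so that $z\ne0$. This is possible because $\dim V^\perp>\dim U+1$. As $U_I$ has grown, the domain of $\iota$ can be extended to include $y$. Return $\iota y$.

*The product $Bq$.* By Lemma 4.2(b), two moves give $v\in U_I$ such that $G_I(v,\cdot)$ is represented by $q$. Extend $\iota$ and return $y=\iota^{-1}v$. This is correct, since $q^TB^Ty'=G_I(B^Ty,B^Ty')=y^Ty'$ for all $y'$.

*The product $P(D)y$.* One move gives $\iota y$, and Lemma 4.2(a) gives a vector $q$ representing $G_I(\iota y,\cdot)$. Two more moves give $v\in U_D$ such that $G_D(v,\cdot)$ is represented by $q$. Now make Move$(I,v)$. Since $v\in V^\perp$, we then have $v=v'+a\hat c$ for some $v'\in U_I$ and some scalar $a$. Multiplying by $c^T$ and using (4.3) gives $a=0$, so $v\in U_I$. Extend $\iota$ and return $\iota^{-1}v$. This is correct, since $G_D(v,B^Ty')=G_I(B^Ty,B^Ty')=y^Ty'$ for all $y'$. ∎

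### 4.3. The optimal value remains undecided

Fix a deterministic algorithm. The adversary first answers the product $B\mathbf 1$ and hands over the result as $g$. It then answers the algorithm's operations as in Lemma 4.3. If the algorithm stops, play is completed with Move$(I,0)$. All choices other than the signs of the shifts are made by fixed rules, so the signs determine the play.

**Lemma 4.4.** *The signs can be chosen so that all $R$ rounds can be played, the final $x$ is nonnegative, and*

$$\mathbf 1^Tu_r=\tfrac34n,\qquad(u_r)_{j_r}\ge\beta/2,\qquad|(u_r)_{j_{r'}}|\le2\quad(r'\ne r).\tag{4.9}$$

*Proof.* Suppose that a round opens with $|F|\ge n/2$ and $x\ge0$. The removal rule ensures that $\|h\|_\infty\le1/8$.

*Choice of signs.* Give the shifts of this round independent random signs. Each component of $\Xi\bar\sigma$ is then a martingale whose increments are symmetric and have predictable moduli. The shifts are orthogonal, so by Bessel's inequality and Lemma 4.1(b) the squared increments always sum to at most

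$$\varsigma^2=\frac{(K/8)^2\chi^2}{20\Lambda}.$$

Since $\cosh a\le e^{a^2/2}$, the usual exponential supermartingale shows that the component exceeds $K\chi/2$ in modulus with probability at most $2\exp(-K^2\chi^2/(8\varsigma^2))=2n^{-160}$. We may therefore fix signs for which $\|\Xi\bar\sigma\|_\infty\le K\chi/2=1/32$ at the closing.

*Nonnegativity.* Put $\sigma'=\bar\sigma-(K+\bar\sigma_{j_r})\alpha$. Its entry at $j_r$ is $-K$, and its other entries have modulus at most $K/4+5K/(4\sqrt3)<K$. Over the whole round, $x$ changes by $\pi-\eta$, where

$$\pi=Kb'+I_J\sigma',\qquad\eta=Kb''+\Xi\sigma'.$$

The vector $\pi$ has entries in $[0,2K]$, and it vanishes at $j_r$ and outside $J'$. The vector $\eta$ vanishes outside $F$, and Lemma 4.1 gives

$$\|\eta\|_\infty\le\frac1{16}+\frac1{32}+\frac54\cdot\frac2{\sqrt3}\cdot\frac1{16\sqrt{20}}<\frac18,\qquad\|\eta\|^2\le(\sqrt{32}+1)^2K^2\chi p\le3Kp.$$

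Hence $x\ge0$ after the round, and $x_{j_r}\le1/2$. This last entry never changes again.

*The size of $F$.* Since $h\in\mathcal L$, we have $|h^T\eta|=|h^T\pi|\le8Kp$. Therefore

$$\|h-\eta\|^2\le\|h\|^2+19Kp.$$

On $F\setminus J'$, the new $x-\frac14\mathbf 1$ equals $h-\eta$. Each index of this set that is removed because $|x_i-\frac14|>\frac18$ takes more than $1/64$ out of $\|h-\eta\|^2$. As $h=0$ initially, at most $64\cdot19KpR=1216Kd$ indices are removed in this way over all the rounds so far.

The other two rules remove at most $32p+\beta^2\|\Xi\alpha\|^2\le32p+K\ell/12$ indices per round. The total is at most $1250Kd\le n/\Lambda\le n/2$, so the next round can be opened.

*The estimates (4.9).* The first follows from (4.3) and $Q\alpha\perp\mathbf 1$. The second follows from $x_{j_r}\le1/2$ and $\|\Xi\alpha\|\le1/2$.

If $r'<r$, then $j_{r'}$ is outside $F$ in round $r$, so $(u_r)_{j_{r'}}=1-x_{j_{r'}}\in[\frac12,1]$. If $r'>r$, then $j_{r'}$ survives the closing of round $r$, so $|(u_r)_{j_{r'}}|\le\frac78+1$. ∎

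Our second main result now follows.

**Theorem 4.5.** *There are absolute constants $C_0$ and $n_0$ with the following property. Let $n\ge n_0$, $m=\lfloor n/2\rfloor$ and $\kappa\ge10^7$, and consider any deterministic algorithm that uses at most*

$$\frac1{C_0}\min\Big\{\frac{n^{1/2}\kappa^{3/8}}{\sqrt{\log n}},\ \frac n{\log n}\Big\}$$

*operations. Then there are two problems (2.1), each with a $\kappa$-preconditioner and the central starting point $(\mathbf 1,0,\mathbf 1)$, on which the algorithm receives the same input and the same answers. One has optimal value at most $n/4$, and the other has optimal value greater than $3n/4$. In particular, the algorithm fails to find a $\frac12$-solution of at least one of them.*

*Proof.* By (4.2), we can choose $C_0$ and $n_0$ so that $R\ell$ moves suffice for $B\mathbf 1$ and all the operations. Play the game with the signs of Lemma 4.4.

Since $\dim U+1\le m\le n-R-1$, (4.3) lets us choose an $m$-dimensional space $W^-$ with $U\subseteq W^-\subseteq W_\infty$ and $W^-\perp c$. The final $x$ is then primal feasible in (4.1), so the optimal value for $W^-$ is at most $n/4$.

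For the second problem we seek $v^*=\mathbf 1-\sum_r\lambda_re_{j_r}$ in $W_\infty$. By (4.9) the conditions are

$$\sum_{r'}(u_r)_{j_{r'}}\lambda_{r'}=\tfrac34n\qquad(r=1,\dots,R).$$

In the unknowns $\lambda_r'=(u_r)_{j_r}\lambda_r$, the matrix of this system differs from the identity by at most $4R/\beta\le1/3$ in the $\infty$-norm. So the system has a solution, and $|\lambda'_r-\frac34n|\le\frac38n$. It follows that

$$\lambda_r>0,\qquad\sum_r\lambda_r\le R\cdot\frac{9n}8\cdot\frac2\beta\le\frac{3n}{16}.$$

Thus $v^*\le\mathbf 1$ and $\mathbf 1^Tv^*>3n/4$. Choose an $m$-dimensional $W^+\subseteq W_\infty$ that contains $U$ and $v^*$. Its optimal value exceeds $3n/4$.

By Lemma 4.3, both spaces give problems consistent with $g$ and with all the answers. The algorithm therefore returns the same $y$ for both. Feasibility for the first problem forces $g^Ty\le n/4$, whereas a $\frac12$-solution of the second has $g^Ty>n/4$. ∎

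The proof never uses the fact that $D$ is diagonal. Theorem 4.5 thus remains true if preconditioners are supplied for all symmetric positive definite $D$.

### 4.4. Summary

For $\kappa\le n^{4/3}$ we may use Theorem 3.5, and for larger $\kappa$ we may simply recover $B$. With Theorem 4.5, this gives the following.

**Corollary 4.6.** *Let $\kappa\ge10^7$ and $n^{-a}\le\epsilon\le1/2$, where $a$ is fixed. For deterministic algorithms started on the central path, the worst-case number of operations needed to find an $\epsilon$-solution of a problem in $n$ variables is $\min\{n^{1/2}\kappa^{3/8},n\}$, up to factors polylogarithmic in $n$.*

In particular, when $\kappa=n^{4/3}$ a single Newton system can be solved in about $n^{2/3}$ operations, but halving the gap can be essentially as hard as recovering the matrix. Table 4.1 compares the counts.

| Method | Outer steps | Operations per step | Total |
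|---|---|---|---|
| Short steps, PCG to tolerance $\delta\mu^{1/2}$ | $n^{1/2}$ | $\kappa^{1/2}$ | $n^{1/2}\kappa^{1/2}$ |
| Algorithms 1 and 2 | $n^{1/2}\kappa^{-3/8}$ | $\kappa^{3/4}$ | $n^{1/2}\kappa^{3/8}$ |
| Any deterministic method, worst case | – | – | at least $n^{1/2}\kappa^{3/8}$ |

Table 4.1: Cost of a $\frac12$-solution for $10^7\le\kappa\le n^{4/3}$, omitting constants and logarithms.

## 5. Prior work

### 5.1. Approaches that treat each Newton system separately

Conditions under which inexact solves preserve convergence have been given by Freund and Jarre [8], Bellavia [2], Al-Jeiroudi and Gondzio [1], Gondzio [9], Schork and Gondzio [21] and Dexter et al. [7], among others. Zanetti and Gondzio [25] stop the inner solver according to the progress of the outer method. Rees [19], whose question and choice of norm are our starting point, relates the tolerance to the norms in which Krylov methods converge. Several of these papers allow infeasible starting points, which we do not.

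Monteiro, O'Neal and Tsuchiya [15] bound $\kappa$ uniformly in $D$ for maximum weight basis preconditioners. Monteiro and O'Neal [14] use such a bound to count inner iterations, and Chowdhury et al. [3] do so for sketching preconditioners.

As far as we know, all earlier totals for a general $\kappa$-preconditioner are obtained by multiplying an outer count by an inner one. Applied to the randomized method of Lee and Sidford [12], this gives about $(m\kappa)^{1/2}$ operations. Up to logarithms, that is smaller than $n^{1/2}\kappa^{3/8}$ only if $m<n\kappa^{-1/4}$.

### 5.2. Approaches that count matrix-vector products

The optimality of Krylov methods for a single system goes back to Nemirovski and Yudin [17], whose resisting oracle technique underlies Section 4. See [6, 22] for randomized algorithms. Vladu [24] amortizes the learning of a preconditioner over an interior point run. This takes about $(mn)^{1/2}$ gradient evaluations, with no preconditioner supplied.

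Closest in spirit to Algorithm 2 is the work of Karmarkar, O'Carroll and Sidford [10]. They solve matrix games in about $\epsilon^{-2/3}$ products by learning the few directions that obstruct progress, and so match lower bounds of Kornowski and Shamir [11]. The idea of gaining a cube root by treating a few large components separately is due to Christiano et al. [4]. These results are polynomial in $1/\epsilon$ and do not concern the quality of a preconditioner.

Our proofs also use minimization over accumulated gradients [17, 16], deflation [18], and a random walk with frozen coordinates in the manner of Lovett and Meka [13].

## 6. Conclusion

For deterministic algorithms started on the central path, and for $10^7\le\kappa\le n^{4/3}$, an imperfect preconditioner costs a factor $\kappa^{3/8}$ in operations, up to logarithms. The usual analysis charges $\kappa^{1/2}$. The saving comes from taking longer steps when the preconditioner is poor, averaging Galerkin iterates of the barrier problem, and controlling the error componentwise.

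Several questions remain. Our lower bound does not cover randomized algorithms, or preconditioners that give more than an approximate inverse of the normal matrix, such as constraint preconditioners. Our upper bound does not cover infeasible starts. We also do not know whether it can be attained with short recurrences, which would matter in practice.

## References

[1] G. Al-Jeiroudi and J. Gondzio, *Convergence analysis of the inexact infeasible interior-point method for linear optimization*, J. Optim. Theory Appl. **141** (2009), 231–247.

[2] S. Bellavia, *Inexact interior-point method*, J. Optim. Theory Appl. **96** (1998), 109–121.

[3] A. Chowdhury, G. Dexter, P. London, H. Avron, and P. Drineas, *Faster randomized interior point methods for tall/wide linear programs*, arXiv:2209.08722, 2022.

[4] P. Christiano, J. A. Kelner, A. Mądry, D. A. Spielman, and S.-H. Teng, *Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs*, Proc. STOC, 2011.

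[5] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford, *Uniform sampling for matrix approximation*, Proc. ITCS, 2015; arXiv:1408.5099.

[6] M. Dereziński, E. N. Epperly, and R. A. Meyer, *The matrix-vector complexity of $Ax=b$*, arXiv:2602.04842, 2026.

[7] G. Dexter, A. Chowdhury, H. Avron, and P. Drineas, *On the convergence of inexact predictor-corrector methods for linear programming*, arXiv:2202.01756, 2022.

[8] R. W. Freund and F. Jarre, *A QMR-based interior-point algorithm for solving linear programs*, Math. Program. **76** (1997), 183–210.

[9] J. Gondzio, *Convergence analysis of an inexact feasible interior point method for convex quadratic programming*, SIAM J. Optim. **23** (2013), 1510–1527.

[10] I. Karmarkar, L. O'Carroll, and A. Sidford, *Solving matrix games with near-optimal matvec complexity*, arXiv:2601.02347, 2026.

[11] G. Kornowski and O. Shamir, *The oracle complexity of simplex-based matrix games*, arXiv:2412.06990, 2024.

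[12] Y. T. Lee and A. Sidford, *Path finding methods for linear programming*, Proc. FOCS, 2014.

[13] S. Lovett and R. Meka, *Constructive discrepancy minimization by walking on the edges*, SIAM J. Comput. **44** (2015), 1573–1582.

[14] R. D. C. Monteiro and J. W. O'Neal, *Convergence analysis of a long-step primal-dual infeasible interior-point LP algorithm based on iterative linear solvers*, Tech. report, Georgia Institute of Technology, 2003.

[15] R. D. C. Monteiro, J. W. O'Neal, and T. Tsuchiya, *Uniform boundedness of a preconditioned normal matrix used in interior-point methods*, SIAM J. Optim. **15** (2004), 96–100.

[16] G. Narkiss and M. Zibulevsky, *Sequential subspace optimization method for large-scale unconstrained problems*, Tech. report CCIT 559, Technion, 2005.

[17] A. S. Nemirovski and D. B. Yudin, *Problem complexity and method efficiency in optimization*, Wiley, 1983.

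[18] R. A. Nicolaides, *Deflation of conjugate gradients with applications to boundary value problems*, SIAM J. Numer. Anal. **24** (1987), 355–365.

[19] T. Rees, *The iterative solution of linear systems arising in the primal-dual interior point algorithm for linear programming*, Preprint RAL-P-2016-007, STFC Rutherford Appleton Laboratory, 2016.

[20] J. Renegar, *A polynomial-time algorithm, based on Newton's method, for linear programming*, Math. Program. **40** (1988), 59–93.

[21] L. Schork and J. Gondzio, *An inexact potential reduction method for linear programming*, arXiv:1608.00020, 2016.

[22] O. Shamir, *A simple complexity lower bound for solving $Ax=b$*, arXiv:2609.10874, 2026.

[23] J. A. Tropp, *User-friendly tail bounds for sums of random matrices*, Found. Comput. Math. **12** (2012), 389–434.

[24] A. Vladu, *Interior point methods with a gradient oracle*, Proc. STOC, 2023; arXiv:2304.04550.

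[25] F. Zanetti and J. Gondzio, *A new stopping criterion for Krylov solvers applied in interior point methods*, SIAM J. Sci. Comput. **45** (2023), A703–A728.
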